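# k-fold unions and other symmetric combinations of explicit low-dimensional concept classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $d\ge2$ we construct one explicit class of VC dimension $d$ whose $k$-fold combination under every nonconstant symmetric Boolean function, such as union, majority or parity, has VC dimension $(1+o(1))(d-1)k\log_2k$ as $k\to\infty$. The leading constant is the best possible for each of these functions.

Keywords: VC dimension, concept class, union of concepts, symmetric Boolean function, explicit construction

## 1 Introduction

A learner often builds its hypothesis from $k$ members of a simple class, by taking their union or by letting them vote. Counting shows that if the simple class has VC dimension $d$, then the hypotheses have VC dimension $O(dk\log k)$ [1, 3, 10]. For unions, Eisenstat and Angluin [6] showed that the logarithm is necessary when $d=5$. Eisenstat [5] lowered this to $d=2$, the least possible value. Both proofs are probabilistic.

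Explicit examples come from a system of rectangles used by Pach and Tardos [13]. For $k$ a power of two, Kupavskii, Mustafa and Pach [12] found about $\frac12k\log_2k$ rectangles of which every subfamily is the set of rectangles pierced by some $k$ points. Csikós, Mustafa and Kupavskii [4] deduced a lower bound of the optimal order for unions of halfspaces in four or more dimensions.

Here we strengthen Eisenstat's theorem by giving a single class of VC dimension 2 with three properties. It is explicit, and the concepts that witness the shattering can be found in nearly linear time. It serves for all nonconstant symmetric combining rules at once. And for each of these rules it attains the optimal asymptotic value $k\log_2k$. The construction extends to every $d\ge2$, with a relative error that does not depend on $d$ or on the rule. In particular, all nonconstant symmetric rules have the same worst case to first order.

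Two difficulties are absent for unions. A rule such as majority needs concepts that contain nearly all points alongside concepts that contain very few, and the two kinds must coexist without raising the VC dimension. Also, a general rule is not monotone, so a target set cannot be covered greedily with harmless overlaps. We overcome both difficulties in a very small object, which we call a switch, and connect many copies of it in a butterfly network.

Several ingredients are borrowed. The network is the structure behind the rectangles of [12, 13]. Finding a small inner object by exhaustive search is the idea of Forney's concatenated codes [8]. The switch is built on the triangle-free hypergraphs of Ruzsa and Szemerédi [14] and Erdős, Frankl and Rödl [7], which use Behrend's sets [2]. Its analysis uses rejection sampling, as in channel simulation [9].

## 2 Definitions

A *class* on a set $X$ is a nonempty family $\mathcal C$ of subsets of $X$, called *concepts*. The *traces* of $\mathcal C$ on $S\subseteq X$ are the sets $C\cap S$ with $C\in\mathcal C$. The set $S$ is *shattered* if all its subsets are traces, and $\mathrm{VCdim}(\mathcal C)$ is the supremum of the sizes of shattered sets.

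We identify a symmetric Boolean function of $k$ variables with a *rule* $f:\{0,\dots,k\}\to\{0,1\}$. The class $\mathcal C^f$ consists of the sets
$$\{x\in X: f(|\{i:x\in C_i\}|)=1\},\qquad C_1,\dots,C_k\in\mathcal C.$$
The rule $f(r)=\min(r,1)$ gives the $k$-fold union.

A class is *explicit* if its points and concepts are named by strings so that the validity of a name, and the membership of a point in a concept, can be decided in deterministic time polynomial in the lengths of the names.

We write $[n]=\{1,\dots,n\}$. Logarithms without a subscript are natural.

## 3 Construction

This section is devoted to the following result. The matching upper bound is in Section 4.

**Theorem 1.** *For every $d\ge2$ there is an explicit class $\mathcal C$ with $\mathrm{VCdim}(\mathcal C)\le d$ such that, for all sufficiently large $k$ and every nonconstant rule $f$ on $\{0,\dots,k\}$,*
$$\mathrm{VCdim}(\mathcal C^f)\ge(1-o(1))(d-1)k\log_2k.$$
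*Neither the threshold on $k$ nor the $o(1)$ term depends on $d$ or $f$. Given $f$, a deterministic algorithm lists a shattered set of this size and, given any subset of it, names $k$ concepts whose combination has that trace, in time $dk(\log dk)^{O(1)}$.*

We first turn an arbitrary switch into a class, then show that nearly optimal switches exist, and finally combine the resulting classes into one.

### 3.1 Framework

We control the VC dimension by a condition that survives when the whole domain is added as a concept.

**Definition 2.** A class is *$d$-simplex-free* if there is no set $S$ of $d+1$ points all of whose $d$-element subsets are traces on $S$.

**Definition 3.** A *switch of order $c$* has three disjoint sets of *vertices*: $c$ *inputs*, $c$ *outputs*, and a finite set $P$ of *points*. Each of its *edges* is a set consisting of one input, one output, and any number of points. Vertices are *joined* if some edge contains them all. We require:

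- (S1) Two distinct vertices lie in at most one edge.
- (S2) Three pairwise joined vertices are joined.

A *matching* is a set of edges with distinct inputs and distinct outputs; its edges may share points. It is *perfect* if it has $c$ edges. Given $g:\{0,\dots,c\}\to\{0,1\}$, a matching *realizes* a labeling $y:P\to\{0,1\}$ if $g(r_x)=y(x)$ for all $x\in P$, where $r_x$ is the number of its edges containing $x$. The switch is *$g$-universal* if every labeling is realized by a perfect matching.

Fix a switch $\Sigma$ and integers $h\ge1$ and $d\ge2$. A *site of level $t$* is a sequence $v=(v_1,\dots,v_h)$ in which $v_t$ is a point, the earlier entries are outputs, and the later entries are inputs. A *route* is a sequence $(e_1,\dots,e_h)$ of edges, and its *source* is the sequence of their inputs. The route *visits* $v$ if $v_i\in e_i$ for all $i$.

We define a class $\mathcal N(\Sigma,h)$ on the pairs $(\alpha,v)$, where $\alpha\in[d-1]$ and $v$ is a site. A concept is specified by $d-1$ routes with a common source. It contains $(\alpha,v)$ if its $\alpha$th route visits $v$. The size of the domain is
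$$(d-1)\,h\,c^{h-1}|P|.\tag{1}$$
For example, take $c=d=2$, join all four input–output pairs, and put a single point on one edge. This gives essentially the rectangle system of [12, 13].

**Lemma 4.** *The class $\mathcal N(\Sigma,h)$ is $d$-simplex-free.*

*Proof.* Suppose that one route visits two distinct sites $u$ and $v$. Then $u_i=v_i$ whenever both are inputs or both are outputs. Consequently,
$$u_t\ne v_t,\quad\text{where $t$ is the smaller of their levels.}\tag{2}$$
Now let $S$ have size $d+1$, and suppose that all its $d$-element subsets are traces. Any two elements of $S$ then lie in a common concept. As there are only $d-1$ values of $\alpha$, one of two cases occurs.

In the first case, three elements of $S$ have the same $\alpha$. Let their sites be $u,v,w$, in nondecreasing order of level. By (S2), the vertices $u_i,v_i,w_i$ are joined for every $i$. Some route $(e_i)$ visits $u$ and $w$ but not $v$. If $u_i\ne w_i$, then $e_i$ is the only edge containing both, so $v_i\in e_i$. If $u_i=w_i$, then by (2) this vertex is an input or an output. The vertex $v_i$ is of the same kind, because the level of $v$ lies between the other two, so $v_i=u_i\in e_i$. Hence the route visits $v$, a contradiction.

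In the second case, $S$ contains distinct elements $(\alpha,u)$, $(\alpha,u')$, $(\alpha',v)$, $(\alpha',v')$ with $\alpha\ne\alpha'$. Name them so that $u$ has the least level of the four and the level $t$ of $v$ is at most that of $v'$. Let $C$ and $C'$ have traces $S\setminus\{(\alpha',v)\}$ and $S\setminus\{(\alpha',v')\}$.

The $\alpha$th routes of $C$ and $C'$ both visit $u$ and $u'$. Their inputs after the level of $u$ are dictated by $u$, and their edges at that level coincide by (2) and (S1). So the sources of $C$ and $C'$ agree from entry $t$ onward.

Let $(e_i)$ be the $\alpha'$th route of $C$, which visits $v'$. For $i<t$ we have $v_i=v_i'\in e_i$. For $i>t$, the input $v_i$ is entry $i$ of the source of $C'$, so $v_i\in e_i$. Finally, let $a$ be the input of $e_t$. It is joined to $v_t$ by an edge used in $C'$, and to $v'_t$ by $e_t$. The vertices $v_t$ and $v_t'$ are joined as well. By (S2) some edge contains all three. Since $v_t'$ is not an input, (S1) shows that this edge is $e_t$. Hence the route visits $v$, contrary to the choice of $C$. □

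**Lemma 5.** *Let $\Sigma$ be $g$-universal, and let $y$ be a $\{0,1\}$-labeling of the domain of $\mathcal N(\Sigma,h)$. There is a list of $c^h$ concepts such that each element $x$ of the domain lies in $r_x\le c$ of them, with $g(r_x)=y(x)$.*

*Proof.* For each $\alpha$ separately we construct one route from every source. The routes that share a source then form a concept.

We choose the edges level by level. Before level $t$, the *position* of a route consists of the outputs of its first $t-1$ edges, followed by entries $t,\dots,h$ of its source. We maintain that each of the $c^h$ possible positions is held by exactly one route, which is clear for $t=1$.

Group the routes whose positions agree outside entry $t$. A group has one route at each input. The sites of level $t$ that agree with the group outside entry $t$ form a copy of $P$. Only routes of this group can visit them, and such a route visits the copy of a point exactly when its $t$th edge contains that point. Choose a perfect matching that realizes the labels on this copy, and give each route the edge at its input. Every output is used once, so the invariant is preserved. □

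### 3.2 Switches

A switch has at most $c!$ perfect matchings, so a universal switch has at most $c\log_2c$ points. This bound can be approached for any rule that changes value at its first step, provided that we may shift the rule by one.

**Lemma 6.** *Let $q$ be a sufficiently large prime and $c=q\lceil\log q\rceil^6$. Let $G:\{0,\dots,c+1\}\to\{0,1\}$ satisfy $G(0)\ne G(1)$. For some $s\in\{0,1\}$, the function $g(r)=G(s+r)$ has a $g$-universal switch of order $c$ with $(1-o(1))c\log_2c$ points. The $o(1)$ term depends only on $q$.*

Throughout this subsection $q$ is large, and implied constants are absolute. Put
$$L=\lceil\log q\rceil,\qquad K=L^6,\qquad W=L^5,\qquad V=L^4,\qquad R=K-2W,$$
$$\varepsilon=L^{-1/10},\qquad\delta=\exp(-L^{3/4}),\qquad J=\lceil\delta^{-3}\rceil,\qquad T=\lfloor(1-4\varepsilon)K\log_2q\rfloor.$$
The switch will have order $c=Kq$ and $Tq=(1-o(1))c\log_2c$ points.

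We begin by finding random noise under which the rule is nearly a fair coin. Forcing the label of a point then costs about one bit of information.

**Lemma 7.** *There are $s\in\{0,1\}$ and $p\in[1/(3W),\,L^{1/4}/W]$ such that $G(s+\mathrm{Bin}(W,p))$ takes each value with probability $1/2+O(L^{-1/8})$.*

*Proof.* Let $F_s(p)$ be the probability of the value 1, and let $p_0=L^{1/4}/W$. We have $\{F_0(0),F_1(0)\}=\{0,1\}$. By continuity, either one of the two functions equals $1/2$ somewhere on $[0,p_0]$, or $1/2$ lies between $F_0(p_0)$ and $F_1(p_0)$.

In the latter case take $p=p_0$. A binomial distribution is unimodal, so its total variation distance from its shift by one equals its largest atom. Hence $|F_0(p_0)-F_1(p_0)|=O((Wp_0)^{-1/2})=O(L^{-1/8})$.

In both cases, $Wp\ge\Pr[\mathrm{Bin}(W,p)\ne0]\ge1/3$. □

Fix this $s$ and $p$, and let $g(r)=G(s+r)$. For $y\in\{0,1\}$, let $\mu_y$ be the law of $W$ independent bits $\omega(1),\dots,\omega(W)$ of mean $p$, conditioned on $g(\sum_r\omega(r))=y$. Set $\omega(r)=0$ for integers $r\notin[W]$.

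Each point will read such a string, one bit at a time, to decide which edges should contain it. The information in a string is unevenly spread over its bits, so we stagger the times at which points begin to read.

A *delay vector* is an element $\varphi\in\{0,\dots,K-4W-1\}^T$. For $\tau\in[R]$, call $j\in[T]$ *active* if $-V<\tau-\varphi_j\le W+V$. Let $\nu_{\varphi,\tau}$ be the law of a random subset of $[T]$ that contains each active $j$ independently with probability $p$, and no other $j$.

A *situation* consists of $\tau\in[R]$, labels $y_1,\dots,y_T\in\{0,1\}$, and integers $n_1,\dots,n_T$ with $|n_j-\tau|\le V$. Given a situation and $\varphi$, draw independent strings $\omega_j\sim\mu_{y_j}$, and put
$$r_j=n_j-\varphi_j,\qquad A=\{j:\omega_j(r_j)=1\}.$$
Note that $j$ is active whenever $r_j\in[W]$. Let $Q$ be the conditional law of $A$ given $\varphi$ and the bits $\omega_j(r)$ with $r<r_j$. An *overflow* is the event
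$$Q(A)>q^{1-\varepsilon}\,\nu_{\varphi,\tau}(A).$$

**Lemma 8.** *There is a list of $J$ delay vectors such that, in every situation, an overflow has probability at most $2\delta$ when $\varphi$ is drawn uniformly from the list.*

*Proof.* Fix a situation, and first let $\varphi$ be uniform over all delay vectors. Both $Q$ and $\nu_{\varphi,\tau}$ are product measures. Thus $\log(Q(A)/\nu_{\varphi,\tau}(A))=\sum_jZ_j$, where $Z_j$ is the logarithm of the ratio in coordinate $j$. The $Z_j$ are independent, since $Z_j$ depends only on $(\varphi_j,\omega_j)$. They satisfy
$$Z_j\le\log(1/p)\le M:=\log(3W),\qquad \mathbf E\,e^{-Z_j}\le1.$$

If $r_j=r\in[W]$, the conditional mean of $Z_j$ is the $r$th term in the chain rule for the relative entropy of $\mu_{y_j}$ with respect to unconditioned bits. These terms are nonnegative, and by Lemma 7 their sum is $\log2+O(L^{-1/8})$. Each $r$ arises from at most one value of $\varphi_j$. For at most $2V$ further values of $\varphi_j$ the index $j$ is active, and then $Z_j=-\log(1-p)\le2p$. Otherwise $Z_j=0$. Therefore
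$$\sum_j\mathbf EZ_j\le T\,\frac{\log2+O(L^{-1/8})+4Vp}{K-4W}\le(1-3\varepsilon)\log q.$$

The quantity $e^{-z}-1+z$ is at least $z^2/2$ for $z\le0$, and at least $z^2/(2+z)$ for $z\ge0$. Hence
$$\mathbf EZ_j^2\le(M+2)\,\mathbf E[e^{-Z_j}-1+Z_j]\le(M+2)\,\mathbf EZ_j.$$
Let $\theta=\varepsilon/(M+2)$. Since $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbf Ee^{\theta Z_j}\le\exp(\theta(1+\varepsilon)\mathbf EZ_j)$. By Markov's inequality, an overflow has probability at most
$$\exp\big(\theta[(1+\varepsilon)(1-3\varepsilon)-(1-\varepsilon)]\log q\big)\le\exp(-\theta\varepsilon\log q)=\exp\big(-\Omega(L^{4/5}/\log L)\big)\le\delta.$$

Now draw $J$ delay vectors independently. By Hoeffding's inequality, their average overflow probability exceeds $2\delta$ with probability at most $\exp(-2\delta^2J)\le\exp(-2/\delta)$. There are only $R(4V+2)^T=\exp(L^{O(1)})$ situations, so some list works for all of them. □

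Conditions (S1) and (S2) will come from the following form of Behrend's construction [2].

**Lemma 9.** *There is a set $\Delta$ of at least $q\exp(-L^{2/3})$ integers in $[0,q/T^3]$ such that, for $i,i'\in[T+1]$ and $\beta,\beta',\beta''\in\Delta$, the equation $i\beta+i'\beta'=(i+i')\beta''$ implies $\beta=\beta'=\beta''$.*

*Proof.* Let $r=\lceil\sqrt L\rceil$ and $w=\lfloor(q/T^3)^{1/r}/(2T+2)\rfloor$. Some sphere about the origin contains at least
$$w^r/(rw^2)=q\exp(-O(\sqrt L\log L))$$
vectors of $\{0,\dots,w-1\}^r$. Read these vectors as integers in base $(2T+2)w$. There are no carries in the equation, so it holds for the vectors. No point of a sphere lies strictly between two others, so the three vectors are equal. □

**The random switch.** Consider the grid $\{0,\dots,T+1\}\times\mathbf Z_q$. For $a\in\mathbf Z_q$ and $\beta\in\Delta$, the *line* with *start* $a$ and *slope* $\beta$ consists of the grid points $(j,a+j\beta)$. Since $q>T+1$ is prime, two distinct grid points lie on at most one line.

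Suppose that three distinct grid points lie pairwise on lines. Their first coordinates are distinct, say $j_1<j_2<j_3$, and the three slopes satisfy
$$(j_2-j_1)\beta+(j_3-j_2)\beta'\equiv(j_3-j_1)\beta''\pmod q.$$
Both sides lie in $[0,q)$, so Lemma 9 makes the slopes equal. The three lines therefore coincide.

Let $P=[T]\times\mathbf Z_q$, and let the inputs and the outputs be two copies of $\mathbf Z_q\times[K]$. A *mark* is a triple $(u,A,v)$ with $u,v\in[K]$ and $A\subseteq[T]$. A line $(a,\beta)$ with this mark yields the edge with
$$\text{input }(a,u),\qquad\text{points }\{(j,a+j\beta):j\in A\},\qquad\text{output }(a+(T+1)\beta,v).$$

Choose pairwise disjoint subsets of $\Delta$ of the following two kinds, and mark the corresponding lines. All other lines are discarded.

- For each $j\in[T]$, take a set $\Delta_j^*$ of size $\lfloor|\Delta|/(2T)\rfloor$. Lines with these slopes receive the mark $(K,\{j\},K)$ and yield the *repair edges*.
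- For each *batch* $\sigma\in[J]$ and *round* $\tau\in[R]$, take a set $\Delta_{\sigma,\tau}$ of size $\lfloor|\Delta|/(2JR)\rfloor$. Lines with these slopes receive independent random marks $(\tau,A,v)$. Here $v$ is uniform in $[K]$, and $A$ is drawn independently from $\nu_\tau$, the average of $\nu_{\varphi,\tau}$ over the list of Lemma 8.

Map an input $(a,u)$ to the grid point $(0,a)$, and an output $(b,v)$ to $(T+1,b)$. The vertices of an edge then correspond to distinct grid points on its line, and each line yields at most one edge. So (S1) and (S2) follow from the two properties of lines above.

Finally, add a *blank edge*, containing no points, from $(a,u)$ to $(b,v)$ whenever $b-a$ is not congruent to an integer in $[0,(T+1)q/T^3]$. If these two vertices were already joined, or were both joined to one point, we would have $b-a\equiv j\beta+(T+1-j)\beta'$ for some $0\le j\le T+1$ and $\beta,\beta'\in\Delta$. This is excluded, so (S1) and (S2) still hold.

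Each input or output lacks a blank edge to at most $K((T+1)q/T^3+1)\le q/2$ vertices on the other side. By Hall's theorem, a bipartite graph with $n$ vertices on each side and minimum degree at least $n/2$ has a perfect matching. Consequently,
$$\text{a matching that misses at least $q$ inputs can be made perfect with blank edges.}\tag{3}$$

**Plans.** Fix a labeling $y:P\to\{0,1\}$ and a batch $\sigma$. A *plan* chooses, for every $(\tau,a)\in[R]\times\mathbf Z_q$, a line with start $a$ and slope in $\Delta_{\sigma,\tau}$, together with a *desired mark* $(\tau,A,v)$ with $v<K$. We require that the edges these marks would yield form a matching that realizes $y$. Being a plan does not depend on the actual marks. The *defect* of a plan is the number of its lines whose actual mark is not the desired one.

**Lemma 10.** *For each $y$ and $\sigma$, with probability at least $1/2$ there is a plan of defect at most $10\delta c$.*

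*Proof.* We describe an ideal process that ignores the actual marks, and then couple the marks to it.

*The ideal process.* Independently draw $\varphi$ from the list of Lemma 8 and a string $\omega_x\sim\mu_{y(x)}$ for every $x\in P$. Go through the steps $(\tau,a)$ in lexicographic order, choosing at each step an independent uniform slope in $\Delta_{\sigma,\tau}$. Let $x_j$ be the grid point of the current line with first coordinate $j$. Let $n_j$ be the number of lines chosen so far, including the current one, that contain $x_j$. The desired mark is given by
$$A=\{j\in[T]:\omega_{x_j}(n_j-\varphi_j)=1\},\qquad v=n_{T+1}.$$

For a given grid point and slope, exactly one start puts the line through that point. Thus the number of lines through a grid point in the first $\tau$ rounds is a sum of independent indicators with mean $\tau$. Call the run *regular* if each such number is within $V-1$ of its mean. By Bernstein's inequality, each condition fails with probability $\exp(-\Omega(V^2/K))=\exp(-\Omega(L^2))$. There are at most $(T+2)qR$ conditions, so the run is regular with probability $1-o(1)$.

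A regular run produces a plan. Its inputs are distinct, its outputs are distinct, and always $v\le R+V<K$. A point $x=(j,\gamma)$ lies on at least $R-V\ge\varphi_j+W$ chosen lines, so it reads all of $\omega_x$. It therefore lies in exactly $\sum_r\omega_x(r)$ desired edges, and $g$ maps this number to $y(x)$.

In a regular run, every step has $|n_j-\tau|\le V$ for all $j$ and so defines a situation. The slopes are independent of $\varphi$ and of the strings. Conditionally on any regular choice of slopes, Lemma 8 therefore bounds the expected number of overflowing steps by $2\delta c$.

*The coupling.* We generate the same process one step at a time, drawing $\varphi$ first and revealing bits only when they are read. The *pool* of step $(\tau,a)$ is the set of lines with start $a$ and slope in $\Delta_{\sigma,\tau}$. Different steps have disjoint pools. For each line $\ell$ in the current pool, the history determines the value $v_\ell$ of $v$, and the conditional law $Q_\ell$ of $A$, that would apply if $\ell$ were chosen.

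Put $B=JKq^{1-\varepsilon}$. Independently for each $\ell$ in the pool, draw a proposal $A_\ell\sim Q_\ell$ and, independently of it, *flag* $\ell$ with probability $1/B$. Call the proposal *cheap* if $v_\ell\le K$ and $Q_\ell(A_\ell)\le q^{1-\varepsilon}\nu_{\varphi,\tau}(A_\ell)$. Given the history, for every $A\subseteq[T]$ and $v\in[K]$,
$$\Pr[\ell\text{ is flagged, }A_\ell\text{ is cheap, }(A_\ell,v_\ell)=(A,v)]\le\frac{q^{1-\varepsilon}\nu_{\varphi,\tau}(A)}{B}\le\frac{\nu_\tau(A)}{K}.$$
The right side is the prescribed probability of the mark $(\tau,A,v)$. So we may give $\ell$ the actual mark $(\tau,A_\ell,v_\ell)$ when it is flagged and its proposal is cheap, and otherwise draw its mark from the normalized remaining probability mass. Whatever the history, the marks in the pool are then independent and have the prescribed law. Hence all marks in the batch have the prescribed joint law.

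Choose the line of this step uniformly among the flagged lines, or from the whole pool if none is flagged, and use its proposal as the desired set $A$. The flags are identically distributed and independent of one another and of the proposals. So the chosen line $\ell$ is uniform in the pool, and its desired set has law $Q_\ell$. The chosen lines and desired marks thus follow the ideal process exactly.

In a regular run, a step adds to the defect only if it overflows or no line is flagged. Since
$$|\Delta_{\sigma,\tau}|/B\ge q^\varepsilon\exp(-O(L^{3/4}))=\exp(\Omega(L^{9/10})),$$
the latter event has probability at most $\exp(-|\Delta_{\sigma,\tau}|/B)\le\delta$. The expected defect, counted as zero on irregular runs, is therefore at most $3\delta c$. By Markov's inequality, with probability at least $7/10-o(1)$ the run is regular and its defect is at most $10\delta c$. □

To treat all labelings at once we use Talagrand's inequality [16, Theorem 4.1.1]. For an event $\mathcal A$ in a finite product probability space, let
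$$\rho(z)=\sup_{\lambda\ge0,\ \|\lambda\|_2=1}\ \inf_{z'\in\mathcal A}\ \sum_{i:z_i\ne z_i'}\lambda_i.$$
The inequality states that $\Pr[\mathcal A]\Pr[\rho\ge t]\le e^{-t^2/4}$ for all $t\ge0$.

*Proof of Lemma 6.* Fix $y$ and $\sigma$, and let $\mathcal A$ be the event that no plan has defect at most $11\delta c$. Suppose that a marking $z$ of the batch admits a plan of defect at most $10\delta c$. Every marking in $\mathcal A$ differs from $z$ on more than $\delta c$ of the at most $c$ lines of this plan. Equal weights on these lines give $\rho(z)\ge\delta\sqrt c$. By Lemma 10,
$$\Pr[\mathcal A]\le2\exp(-\delta^2c/4)\le\exp(-\delta^2c/8).$$
The $J$ batches are independent, so they all fail for $y$ with probability at most $\exp(-c/(8\delta))$. This is less than $2^{-|P|}$, because $|P|\le c\log_2q$. We may thus fix the marks so that every labeling has a plan of defect at most $11\delta c$ in some batch.

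Given such a plan, keep the edges whose actual marks are the desired ones. At most $11\delta cT$ incidences between points and edges are lost, and we restore them one at a time with repair edges. These use only inputs and outputs with second coordinate $K$, which the plan avoids. The repair edges containing a given point form a matching of size
$$\lfloor|\Delta|/(2T)\rfloor>22\delta cT.$$
Each repair edge already chosen rules out at most two of them, so one is always available.

The resulting matching realizes $y$ and misses the $q$ inputs $(a,K-1)$. By (3), it extends to a perfect matching that realizes $y$. □

### 3.3 Assembly

For each $c$ and each $g:\{0,\dots,c\}\to\{0,1\}$, let $\Sigma(c,g)$ be the lexicographically first $g$-universal switch of order $c$ among those with the most points. A universal switch with no points always exists, and none has more than $c^2$ points. Exhaustive search therefore finds $\Sigma(c,g)$ in time $2^{O(c^4)}$.

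As in [5], we use Johnson's disjoint union [11]. Take countably many copies, on disjoint domains, of every class $\mathcal N(\Sigma(c,g),h)$ with $h\ge2^{c^4}$. Let $Y$ be the union of the domains, and let $\mathcal D$ consist of all their concepts and the empty set. Any two points of a set violating Definition 2 lie in a common concept, so such a set would lie in one copy. By Lemma 4, $\mathcal D$ is $d$-simplex-free.

Let $X$ consist of two disjoint copies $Y^+$ and $Y^-$ of $Y$, and write $D^\pm$ for the copies of $D\subseteq Y$. The class $\mathcal C$ has three kinds of concepts:

- the *low* concepts $D^+$, for $D\in\mathcal D$;
- the *high* concepts $X\setminus D^-$, for $D\in\mathcal D$;
- the *offsets* $\emptyset$, $Y^+$, $Y^-$ and $X$.

*Proof of Theorem 1.* Suppose that $\mathcal C$ shatters a set $S$ of $d+1$ points. If $S\subseteq Y^+$, its $d$-element subsets must be traces of low concepts. If $S\subseteq Y^-$, its one-element subsets must be traces of high concepts. Both are impossible because $\mathcal D$ is $d$-simplex-free. So $S$ contains points $x\in Y^+$ and $x'\in Y^-$. Shattering requires at least $2^{d-1}\ge2$ concepts that contain $x'$ but not $x$, whereas $Y^-$ is the only one. Hence $\mathrm{VCdim}(\mathcal C)\le d$.

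Let $f$ be a nonconstant rule, and choose $w$ with $f(w)\ne f(w+1)$. We use $k_+=k-w-1$ low concepts, $k_-=w$ high concepts, and one offset. For any $s_+,s_-\in\{0,1\}$, the offset can be chosen so that the following hold:

- A point of $Y^+$ that lies in $r$ of the low concepts lies in $w+s_++r$ of the $k$ concepts.
- A point of $Y^-$ that is omitted by $r$ of the high concepts lies in $w+1-s_--r$ of the $k$ concepts.

The point then receives the label $G_\pm(s_\pm+r)$, where
$$G_+(r)=f(w+r),\qquad G_-(r)=f(w+1-r).$$
Both functions take different values at 0 and 1.

Let $c$ be the largest number of the form $q\lceil\log q\rceil^6$, with $q$ prime, that is at most $(\log\log k)^{1/5}$. Let $h$ be the largest integer with $c^h\le k/\log k$. As $k\to\infty$, we have
$$c\to\infty,\qquad h\ge2^{c^4},\qquad h\log_2c=(1-o(1))\log_2k.$$

Treat the two signs separately. If $k_\pm<c^h$, use no points of $Y^\pm$ and set $s_\pm=0$. Otherwise $G_\pm$ is defined on $\{0,\dots,c+1\}$. Choose $s_\pm$ so that $\Sigma(c,g_\pm)$, with $g_\pm(r)=G_\pm(s_\pm+r)$, has as many points as possible. By Lemma 6, it has $(1-o(1))c\log_2c$ points. Select $\lfloor k_\pm/c^h\rfloor$ copies of $\mathcal N(\Sigma(c,g_\pm),h)$ in $Y^\pm$.

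Let $S_f$ be the union of the selected domains. Given a labeling of $S_f$, apply Lemma 5 to every selected copy. This uses $c^h$ low concepts for each copy in $Y^+$ and $c^h$ high concepts for each copy in $Y^-$. Take $D=\emptyset$ for the remaining low and high concepts. The combination of these $k$ concepts has the given labeling, so $\mathcal C^f$ shatters $S_f$. By (1),
$$|S_f|\ge(k-1-2c^h)\,(d-1)\,(1-o(1))\,h\log_2c=(1-o(1))(d-1)k\log_2k.$$
The parameters $c$ and $h$, and with them the error terms, depend only on $k$.

It remains to check the computational claims. Name a point by its sign, its copy and the pair $(\alpha,v)$. Name a concept other than an offset by its kind, its copy and its routes. These names have length at least $h\ge2^{c^4}$, so the relevant switch can be found in time polynomial in their length. Validity and membership are then checked entry by entry. Thus $\mathcal C$ is explicit.

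For the chosen $c$, finding the switches and tabulating a perfect matching for each of their labelings takes time $(\log k)^{O(1)}$. The set $S_f$ has $O(dk\log k)$ points, and the proof of Lemma 5 assigns at most $dkh$ edges by table lookup. This gives the stated running time. □

## 4 Optimality and VC dimension one

The upper bound is the usual counting argument [3, 10], applied to unordered collections of concepts.

**Theorem 11.** *Let $d\ge1$ and $k\ge2$, let $\mathrm{VCdim}(\mathcal C)\le d$, and let $f$ be a rule on $\{0,\dots,k\}$. Then*
$$\mathrm{VCdim}(\mathcal C^f)\le(d-1)k\log_2k+dk\,(\log_2\log_2k+O(1)),$$
*with an absolute implied constant. If $d=1$, then $\mathrm{VCdim}(\mathcal C^f)<7k$.*

*Proof.* Suppose that $\mathcal C^f$ shatters a set of $n=dku$ points. We may assume that $u\ge1$. By Sauer's lemma [15], $\mathcal C$ has $N\le(en/d)^d=(eku)^d$ traces on this set. A trace of $\mathcal C^f$ is determined by a multiset of $k$ of them, so
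$$2^{dku}\le\binom{N+k-1}{k}\le\left(\frac{2e(eku)^d}{k}\right)^k.$$
Taking logarithms gives
$$u\le(1-1/d)\log_2k+\log_2u+4.$$
For $d=1$ this forces $u<7$. In general it gives $u=O(\log k)$, and substituting this into the right side proves the first claim. □

For $d\ge2$, the second term of the bound is an $O(\log\log k/\log k)$ fraction of the first, uniformly in $d$. So for every nonconstant rule $f$, the maximum of $\mathrm{VCdim}(\mathcal C^f)$ over classes of VC dimension at most $d$ is $(1+o(1))(d-1)k\log_2k$, and the class of Theorem 1 attains this value. It also follows that this class has VC dimension exactly $d$. Finally, the threshold found for unions in [5] is the same for all nonconstant symmetric rules: VC dimension 2 permits growth of order $k\log k$, and VC dimension 1 permits only linear growth.

## 5 Discussion

The lower bound of Theorem 1 also holds, for the same class, for every weighted vote with positive weights and a fixed threshold that depends on all $k$ voters. Take a voter of least weight and an assignment to the others at which this voter is decisive, say with $w$ ones. Give high concepts to those $w$ voters, the offset $Y^-$ to the lightest voter, and low concepts to the rest. The weighted vote then agrees at every point with the rule "at least $w+1$." For that rule the proof in Section 3.3 uses this very offset, since a shift $s_\pm=1$ makes $g_\pm$ constant. We do not claim that the constant is optimal for weighted votes, because Theorem 11 relies on symmetry.

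Our results concern the leading term as $k\to\infty$. The error in Theorem 1 tends to zero very slowly, since the switches must be small enough for exhaustive search. A direct construction of large universal switches would improve it. We have not determined how the lower-order terms depend on the rule.
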